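\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\one}{\mathbf{1}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Amplifying Competition by Reweighting Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{li} studies firms that sell differentiated products to unit-demand consumers and do not price below cost. In that model, some public segmentation supports an efficient equilibrium that holds every firm to its minimax profit, and is therefore consumer-optimal. I give a short, self-contained proof in the original generality: any finite number of firms, unequal marginal costs, and any Borel distribution of valuations bounded above. One envelope formula assigns a weight to each consumer, and the segments in which a firm is dominant are the upper tails of the reweighted market. The proof needs no decomposition into extremal markets, no recursion, and no approximation by finite markets.
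\end{abstract}

\section{Introduction}

\citet{li} identifies the best that information can do for consumers in a differentiated oligopoly with unit demand. If prices cannot fall below cost, each firm can secure the profit it would make with no information against rivals who all price at cost. Li's main result is that one public segmentation pushes all firms down to these profits at once, while every consumer buys the efficient product. No segmentation, public or private, can give consumers more.

The hard part is to produce the segments. Li groups consumers by their efficient supplier and then cites Theorem 1B of \citet*{bbm} (henceforth BBM). Written out in full, this route has three layers. First, a monopoly market with finitely many values is decomposed into \emph{extremal} markets, in which the seller is indifferent among all prices in the support. Second, a limiting argument extends the decomposition to general distributions. Third, the resulting segmentation of a one-dimensional willingness to pay is carried back to a segmentation of valuation vectors.

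This paper replaces all three layers with one calculation, \eqref{eq:key} below. Call the largest markup that a firm can charge a consumer, when its rivals price at cost, the firm's \emph{advantage} with her. I give each consumer a weight, larger when the advantage is smaller, such that no markup earns more than $1$ in the reweighted market. Suppose a markup earns exactly $1$ there, and discard the consumers who would refuse it. In the segment that remains, this markup is optimal and everyone buys. The weights are chosen so that these nested segments also add up to the original market. They are read off the solution of
\[
\max_{q}\ \{\,sD(q)-1/q\,\}
\]
as $s$ varies, where $D(q)$ is the firm's demand at markup $q$.

Two features account for the saving. The segments need not be extremal: it is enough that the markup serving the whole segment is optimal. And each segment is given by an explicit density with respect to the original distribution of valuation vectors. Atoms, gaps and singular distributions therefore need no separate treatment, and nothing has to be carried back from one dimension. Beyond elementary analysis, the only tool is Tonelli's theorem.

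Section 2 carries out the construction in two examples. Section 3 states the model and gives the proof, which does not rely on the examples. Section 4 comments on the result.

\paragraph{Related Literature:} The theorem is Li's. So are the ideas of sorting consumers by efficient supplier, having the other firms price at cost, and bounding profits by a uniform-price deviation. Steps Two and Three below follow that reasoning, and my contribution is Step One. \citet*{egkl} study consumer-optimal together with producer-optimal information in oligopoly, and \citet*{bbm25} allow for uncertain costs. As far as I know, these later treatments also rest on BBM's monopoly construction. Recent discussions of that construction still proceed through extremal markets \citep{kuwahara} and refer to a limiting argument for continuous values \citep{tekdir}.

The use of equal-revenue demand to induce low prices comes from BBM. They also construct ``direct'' segmentations whose supports shrink from below, by a recursion when there are finitely many values and by a differential equation when there is a density. \citet*{bhw} generalize those segmentations to a monopolist who screens by quality, and use segments in which a given value has the same hazard rate wherever it appears. My segments have nested supports and common hazard rates too, so these are the closest constructions I know. The difference is that here one formula covers every distribution, with no recursion or differential equation to solve.

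The ingredients of that formula are classical. Equation \eqref{eq:env} is the envelope formula of \citet{myerson} and \citet{ms}. The auxiliary problem amounts to ironing demand as a function of the reciprocal markup. Lemma \ref{lem:add} is the layer-cake identity that also underlies Khinchine's representation of a decreasing density as a mixture of uniform densities. I prove everything that I use.

\section{Two Examples}

In both examples there are two firms, A and B, with zero costs, so markups and prices coincide.

\subsection{Vertical Differentiation with Three Types}

The valuations $(v_A,v_B)$ are $(2,1)$, $(3,1)$ and $(5,1)$, with shares $\frac14,\frac14,\frac12$. Firm A's advantages are $1$, $2$ and $4$. If B charges zero, A's best uniform price is $4$. It earns $2$, and half of the consumers buy the wrong product.

Give the three types the weights $2,1,\frac12$. Their masses become $\frac12,\frac14,\frac14$, and each of the prices $1,2,4$ now earns exactly $1$. Table \ref{tab} lists the three upper tails of this reweighted market, each rescaled to be a probability distribution.

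\begin{table}[h]
\centering
\begin{tabular}{ccccc}
Price of A & $(2,1)$ & $(3,1)$ & $(5,1)$ & Mass\\
\hline
$1$ & $1/2$ & $1/4$ & $1/4$ & $1/2$\\
$2$ & $0$ & $1/2$ & $1/2$ & $1/4$\\
$4$ & $0$ & $0$ & $1$ & $1/4$\\
\hline
Whole market & $1/4$ & $1/4$ & $1/2$ & $1$
\end{tabular}
\caption{Upper Tails of the Reweighted Market}
\label{tab}
\end{table}

With the masses shown, the tails average to the original market. In each, the listed price is optimal for A and sells to everyone, provided ties go to A. Firm A earns $\frac12\cdot1+\frac14\cdot2+\frac14\cdot4=2$, as before, so the whole efficiency gain goes to consumers.

\subsection{Horizontal Differentiation on a Line}

Let $(v_A,v_B)=(1-\theta,\theta)$ with $\theta$ uniform on $[0,1]$. By symmetry it is enough to consider the consumers who prefer A. Their advantage $a=1-2\theta$ has density $\frac12$ on $(0,1]$. Against a rival who charges zero, A's best uniform price is $\frac12$, which earns $\frac18$.

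Use the weight $2/\min\{a,\frac12\}^2$. In the reweighted market, every price $q\in(0,\frac12]$ earns $1$, and a price $q\in(\frac12,1]$ earns $4q(1-q)<1$. For $m\in(0,\frac12)$, the rescaled tail above $m$ has density $m/\min\{a,\frac12\}^2$ on $[m,1]$, and the price $m$ is optimal there. Give these segments mass $dm$. They add up to the original density and yield the original profit:
\[
\int_0^{\min\{a,1/2\}}\frac{m}{\min\{a,\frac12\}^2}\,dm=\frac12,
\qquad
\int_0^{1/2}m\,dm=\frac18 .
\]
None of these segments is extremal, since prices above $\frac12$ lie in the support and are strictly suboptimal.

\section{Model and Results}

The model is that of \citet{li}. Firms $i=1,\dots,N$, with $N\ge2$, have marginal costs $c_i\in[0,\bar v]$ and choose prices $p_i\in[c_i,\bar v]$. A unit mass of consumers have unit demand. Their valuation vectors are distributed according to a Borel probability measure $x_*$ on a set
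\[
V\subseteq\{v\in\mathbb R^N:\ v_i\le\bar v\text{ for all }i,\ \max_i\,(v_i-c_i)>0\}.
\]
Not buying is option $0$, with $v_0=c_0=p_0=0$, and $\mathcal N=\{0,1,\dots,N\}$. Option $j$ gives the consumer $v_j-p_j$. An outcome is \emph{efficient} if almost every consumer takes an option that maximizes $v_j-c_j$.

A \emph{segmentation} is a joint distribution $\psi$ of $v$ and one signal for each firm, under which $v$ has distribution $x_*$. If all firms receive the same signal, the segmentation is \emph{public}, and the distribution of $v$ given that signal is a \emph{segment}. Firms see their own signals and simultaneously set prices, possibly at random. The consumer sees $v$ and the prices and takes a best option. Equilibrium means perfect Bayesian equilibrium. Firm $i$'s \emph{minimax profit} is
\[
\pi_i^m=\inf_{\psi,\phi_{-i},\tau}\ \sup_{\phi_i}\ \pi_i(\phi_i,\phi_{-i},\tau),
\]
where $\pi_i$ is expected profit under $\psi$, $\phi_j$ is a pricing rule for firm $j$, and $\tau$ is the consumer's rule for resolving ties.

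Define firm $i$'s advantage, its demand at markup $q\in(0,\infty]$, and its best uniform profit against rivals at cost by
\[
a_i(v)=v_i-c_i-\max_{j\in\mathcal N\setminus\{i\}}(v_j-c_j),\qquad
D_i(q)=x_*(a_i\ge q),\qquad
\pi_i^*=\sup_{0<q<\infty}qD_i(q).
\]
Because option $0$ is available, $a_i\le\bar v-c_i$. So $\pi_i^*$ is finite, and any markup with positive demand is feasible.

\begin{proposition}[\citealp{li}]\label{prop}
In this model, for every $x_*$, some public segmentation has an efficient equilibrium in which each firm $i$ earns $\pi_i^*=\pi_i^m$. No equilibrium under any segmentation, public or private, yields greater consumer surplus.
\end{proposition}

\begin{proof}
I build the segments, check the equilibrium, and then bound profits from below.

\paragraph{Step One: Building the Segments.}
The sets $V_i=\{v\in V:a_i(v)>0\}$, $i=1,\dots,N$, are disjoint. Let $V_0$ be the rest of $V$. If $V_0$ has positive mass, it forms a single \emph{residual} segment. If $\pi_i^*=0$, then $x_*(V_i)=0$ and firm $i$ is assigned no segments. Now fix a firm $i$ with $\pi_i^*>0$, and write $a,D,\pi^*$ for $a_i,D_i,\pi_i^*$.

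With the convention $1/\infty=0$, choose for each $s>0$
\[
m(s)\in\argmax_{q\in(0,\infty]}\{sD(q)-1/q\},
\]
and let $U(s)\in[0,s]$ be the maximum. A maximizer exists: the objective is negative for $q<1/s$ and zero at $q=\infty$, and it is upper semicontinuous on the compact set $[1/s,\infty]$ because $D$ is nonincreasing and left-continuous. At a finite $q$ the objective has the sign of $sqD(q)-1$. Hence $m(s)=\infty$ for $s<1/\pi^*$. For $s>1/\pi^*$ we have $U(s)>0$, so $m(s)$ has positive demand and is a feasible markup.

For $0<r<s$, the optimality of $m(r)$ and of $m(s)$ gives
\[
(s-r)D(m(r))\le U(s)-U(r)\le(s-r)D(m(s)).
\]
So $D\circ m$ is nondecreasing. It follows that $m$ is nonincreasing, for if $m(s)>m(r)$, then $m(s)$ would be strictly better than $m(r)$ at $r$. Summing the displayed inequalities over fine partitions, and using $U(0+)=0$, yields
\begin{equation}\label{eq:env}
U(s)=\int_0^sD(m(r))\,dr.
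\end{equation}

The \emph{weight} of a consumer $v\in V_i$ is
\[
k(v)=\int_0^\infty\one\{a(v)<m(r)\}\,dr\ \in[1/\pi^*,\infty].
\]
Since $m$ is nonincreasing, $k(v)$ is the threshold at which she becomes willing to pay: $a(v)<m(s)$ for $s<k(v)$, and $a(v)\ge m(s)$ for $s>k(v)$.

\begin{lemma}\label{lem:key}
For every $q\in(0,\infty)$, $\int_{\{a\ge q\}}k\,dx_*\le1/q$. Equality holds if $q=m(s)$ for some $s$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:key}
\begin{aligned}
\int_{\{a\ge q\}}k\,dx_*
&=\int_0^\infty x_*\big(q\le a<m(r)\big)\,dr
=\int_0^\infty\big[D(q)-D(m(r))\big]^+\,dr\\
&=\sup_{s>0}\int_0^s\big[D(q)-D(m(r))\big]\,dr
=\sup_{s>0}\,\{sD(q)-U(s)\}.
\end{aligned}
\end{equation}
The four equalities use, in turn, Tonelli's theorem, the definition of $D$, the fact that the bracket is nonincreasing in $r$, and \eqref{eq:env}. By the definition of $U$, $sD(q)-U(s)\le1/q$ for every $s$, with equality when $q=m(s)$.
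\end{proof}

For each $s>1/\pi^*$, define a segment $x_{i,s}$ and its mass by
\begin{equation}\label{eq:seg}
x_{i,s}(dv)=m(s)\,k(v)\,\one\{a(v)\ge m(s)\}\,x_*(dv),
\qquad
\lambda_i(ds)=\frac{ds}{s^2\,m(s)}.
\end{equation}
The equality in Lemma \ref{lem:key} says that $x_{i,s}$ is a probability measure.

\begin{lemma}\label{lem:add}
For every Borel set $B\subseteq V$, $\int_{1/\pi^*}^\infty x_{i,s}(B)\,\lambda_i(ds)=x_*(B\cap V_i)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:key}, $k$ is finite almost everywhere on $V_i=\bigcup_{n\ge1}\{a\ge1/n\}$. Since $k\ge1/\pi^*$, Tonelli's theorem and the threshold property of $k$ turn the left side into
\[
\int_{B\cap V_i}k(v)\left(\int_{k(v)}^\infty\frac{ds}{s^2}\right)x_*(dv)=x_*(B\cap V_i).\qedhere
\]
\end{proof}

Do this for every firm with $\pi_i^*>0$, and write $m_i$ and $k_i$ for its functions $m$ and $k$. By Lemma \ref{lem:add}, the segments $x_{i,s}$ and the residual segment have total mass one and average to $x_*$. Announcing the label of the consumer's segment to all firms is therefore a public segmentation.

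\paragraph{Step Two: Checking the Equilibrium.}
In segment $x_{i,s}$, let firm $i$ charge $c_i+m_i(s)$ and let its rivals price at cost. In the residual segment, let all firms price at cost. At any prices, the consumer picks, among her best options, one with the largest $v_j-c_j$, and settles any remaining tie by the lowest index.

\begin{lemma}\label{lem:eq}
These strategies form an efficient equilibrium in which each firm $i$ earns $\pi_i^*$.
\end{lemma}

\begin{proof}
In the residual segment, prices equal costs, so choices are efficient. No firm has a positive advantage there, so a positive markup sells nothing.

In segment $x_{i,s}$, consumers have $a_i(v)\ge m_i(s)>0$. Firm $i$ is thus a best option and the only efficient one. It serves the whole segment and earns $m_i(s)$ per consumer. A rival that raises its price above cost is strictly worse for them than firm $i$, and still earns zero. If firm $i$ deviates to a markup $q>0$, Lemma \ref{lem:key} bounds its profit by
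\begin{equation}\label{eq:dev}
q\,x_{i,s}(a_i\ge q)\le q\,m_i(s)\int_{\{a_i\ge q\}}k_i\,dx_*\le m_i(s).
\end{equation}
So no deviation is profitable.\footnote{It makes no difference whether firms are told the label $(i,s)$ or only the distribution $x_{i,s}$. That distribution is concentrated on $V_i$, which identifies $i$. By \eqref{eq:dev}, $m_i(s)$ is the largest $q$ with $x_{i,s}(a_i\ge q)=1$.} A firm with $\pi_i^*=0$ earns zero, and any other firm earns
\[
\int_{1/\pi_i^*}^\infty m_i(s)\,\lambda_i(ds)=\int_{1/\pi_i^*}^\infty\frac{ds}{s^2}=\pi_i^*.\qedhere
\]
\end{proof}

\paragraph{Step Three: Bounding Profits from Below.}
It remains to compare this equilibrium with the alternatives.

\begin{lemma}\label{lem:low}
For every $\psi$, $\phi_{-i}$ and $\tau$, $\ \sup_{\phi_i}\pi_i(\phi_i,\phi_{-i},\tau)\ge\pi_i^*$.
\end{lemma}

\begin{proof}
Profits are nonnegative, so assume $\pi_i^*>0$. Take $0<q'<q$ with $D_i(q)>0$, and let firm $i$ charge $c_i+q'$ whatever its signal. If $a_i(v)\ge q$, then $v_i-c_i-q'>v_j-c_j\ge v_j-p_j$ for every $j\in\mathcal N\setminus\{i\}$, so the consumer buys from $i$. The firm earns at least $q'D_i(q)$. Let $q'\uparrow q$ and take the supremum over $q$.
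\end{proof}

Lemma \ref{lem:low} gives $\pi_i^m\ge\pi_i^*$. In Lemma \ref{lem:eq}, firm $i$ plays a best response and earns $\pi_i^*$, so $\pi_i^m=\pi_i^*$. Finally, consumer surplus is total surplus less profits. By Lemma \ref{lem:low}, in any equilibrium under any segmentation it is at most
\[
\int_V\max_{j\in\mathcal N}\,(v_j-c_j)\,x_*(dv)-\sum_{i=1}^N\pi_i^*,
\]
and the equilibrium of Lemma \ref{lem:eq} attains this bound.
\end{proof}

\section{Conclusion}

Li's theorem follows from one inequality about a reweighted market, Lemma \ref{lem:key}. The inequality rules out deviations by the dominant firm, and its equality case gives each segment the right size. The argument does not recover BBM's decomposition into extremal markets, which the theorem turns out not to need.

The construction also gives a simple disclosure rule. By \eqref{eq:seg}, the label $s$ of almost every consumer $v\in V_i$ has conditional density $k_i(v)/s^2$ on $(k_i(v),\infty)$. To implement the consumer optimum, it is therefore enough to announce the consumer's efficient supplier together with her weight divided by an independent uniform draw from $(0,1)$. If her efficient supplier is not unique, only that fact is announced.

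\end{document}
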